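\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newcommand{\one}{{\bf 1}}
\newcommand{\R}{\mathbb{R}}

\title{The deepest point of a Gaussian process \\ need not be its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A depth function is expected to attain its maximum at the center of a symmetric distribution, and above all at the mean of a Gaussian one. The band depth is widely credited with this property. We show that it has the property for all Gaussian distributions only when the number $J$ of curves forming a band is two. For a Gaussian signal observed with short-range noise, we find the logarithmic asymptotics of the depth of the mean and of the maximal depth. With the usual choice $J=3$, the mean is eventually not a deepest point, whatever the signal, provided only that the decay exponent of the maximal depth is finite. For every $J$, the depth of the mean in these models is at least the maximal depth raised to the power $J/2+o(1)$, and the constant $J/2$ is sharp. We also locate the deepest curves. For equicorrelated Gaussian vectors and for rough fractional Brownian motions on $[1,2]$, they can lie arbitrarily many standard deviations from the mean. For a noisy random sinusoid, they oscillate at three times the frequency of the signal.
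\end{abstract}

\section{Introduction}
\label{s1}
A common way of defining a median for functional data is to maximize a depth function. One of the best known choices is the band depth of \cite{LPR09}, which measures how likely a curve is to lie entirely between the lower and upper envelopes of at most $J$ independent sample curves. The value recommended there is $J=3$, and it remains the customary one (see, e.g., \cite{LZC26}). The authors of \cite{CC14b} studied the deepest points of several functional depths. They found that the modified band depth is maximized by the coordinatewise median, whereas the band depth itself vanishes identically for a class of Feller processes with a fixed starting point (see also \cite{CC14a}). Such degeneracy can be removed by adding an independent Gaussian constant to the process, as was done for the half-region depth in \cite{KZ15}. It also disappears when the process is recorded on a finite grid. This leaves open where the deepest point lies when the band depth is not degenerate.

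For a Gaussian distribution, the answer appears to have been taken for granted. Theorem 1 in \cite{LPR09} asserts that the finite dimensional band depth of a symmetric distribution with a positive density is maximized at its center. This assertion is used in the proof of Theorem 2.1 in \cite{CC14b}, and it or its functional analogue is repeated in later work (see, e.g., \cite{LH15, NN16}). Maximality at the mean of a stationary Gaussian process with continuous paths is the benchmark property P-2G of \cite{NB16} (see \cite{GN17} for a critical discussion of such axioms). The closest statement in the other direction that we know of is in \cite{LZC26}, whose authors remark that the band depth of a general centrally symmetric process need not be monotone under vertical shifts away from the center. We are not aware of an earlier Gaussian counterexample, or of any result on the size or the shape of the discrepancy. In Section \ref{s2}, we shall see that the Gaussian mean is a deepest point when $J=2$. For general $J$, and for a Gaussian signal observed with short-range noise, we reduce the question to two variational problems in the Cameron--Martin space of the signal.

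Two known ideas lie behind this reduction. A large Gaussian sample, suitably rescaled, fills a Euclidean ball (see \cite{Fish69}). Also, a Gaussian field conditioned to avoid a wall makes room for its local fluctuations by a global shift. This is called entropic repulsion (see \cite{BDZ95}). Here the wall is the union of two opposite orthants of $\R^{J}$. When $J\geq3$, it can be cheaper to avoid this wall with unequal numbers of curves on the two sides of the band, and the center of the band then moves away from the mean. In Section \ref{s3}, we shall prove that for $J=3$ the mean loses for every signal with a finite exponent, and we find the largest possible loss for every $J$.

In Section \ref{s4}, we determine the position of the deepest curves in some familiar models. These examples show that, for every $J\geq3$, the above assertion of \cite{LPR09} is false for nonsingular Gaussian vectors, and the band depth does not have property P-2G.

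\section{The deepest point and the depth of the mean}
\label{s2}
Let $T\subset\R$ be compact, and let $X_{1},X_{2},\ldots$ be independent copies of a Gaussian random element $X=\{X_{t}\}_{t\in T}$ of $C(T)$. For a fixed $J\geq2$, the band depth of $x\in C(T)$ is
\[
BD(x)=\sum_{j=2}^{J}B_{j}(x),\qquad
B_{j}(x)=P\Big(\min_{i\leq j}X_{i,t}\leq x_{t}\leq\max_{i\leq j}X_{i,t}\ \ \forall\, t\in T\Big).
\]
Note that $B_{J}\leq BD\leq(J-1)B_{J}$. We write $BD^{*}=\sup_{x}BD(x)$. By translation equivariance, we may and do take all Gaussian processes to have mean zero.

If $J=2$, the curve $x$ lies in the band exactly when $|U_{t}-x_{t}|\leq|V_{t}|$ for all $t$, where $U=(X_{1}+X_{2})/2$ and $V=(X_{1}-X_{2})/2$ are independent. Anderson's inequality \cite{Ande55} says that $P(U\in K+\lambda x)$ is nonincreasing in $\lambda\geq0$ for every closed symmetric convex set $K$. Applying it conditionally on $V$ gives the following.
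\begin{fact}\label{f1}
If $J=2$, then $BD(\lambda x)$ is nonincreasing in $\lambda\geq0$ for every $x$. In particular, the mean is a deepest point.
\end{fact}

To study larger $J$, we consider a sequence of models. For $n\geq1$, let $T_{n}$ be either $[0,1]$ or the grid $\{1/n,2/n,\ldots,1\}$, and let $\Lambda_{n}$ be the uniform probability measure on $T_{n}$. Let
\[
X^{(n)}_{t}=S_{t}+Y^{(n)}_{t}+R^{(n)}_{t},\qquad t\in T_{n},
\]
where the three terms are jointly Gaussian and have continuous paths. The signal $S$ has a fixed distribution in $C[0,1]$ and is independent of the noise $Y^{(n)}$. We make the following assumptions.
\begin{itemize}
\item[(A1)] The variances of the $Y^{(n)}_{t}$ are bounded by a constant $v$. There are $\delta_{n}\rightarrow0$ such that $Cov(Y^{(n)}_{s},Y^{(n)}_{t})=0$ whenever $|s-t|\geq\delta_{n}$.
\item[(A2)] There are $L_{n}\rightarrow\infty$ such that $L_{n}^{-1}E\sup_{t\in A_{n}}Y^{(n)}_{t}\rightarrow1$ for all Borel sets $A_{n}\subseteq T_{n}$ with $\liminf\Lambda_{n}(A_{n})>0$.
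\item[(A3)] $E\sup_{t\in T_{n}}|R^{(n)}_{t}|\rightarrow0$.
\end{itemize}
The basic example is a signal recorded on the grid with independent $N(0,\sigma^{2})$ errors. There $R^{(n)}=0$ and $L_{n}=\sigma\sqrt{2\log n}$. Examples in continuous time are given in Section \ref{s4}. We denote the band depth relative to $X^{(n)}$ by $BD_{n}$.

Let $|\cdot|$ be the Euclidean norm, let $\one=(1,\ldots,1)\in\R^{J}$, and let $\Pi$ be the orthogonal projection onto $\one^{\perp}$. For $w\in\R^{J}$, let $w^{+},w^{-}\geq0$ be its coordinatewise positive and negative parts, and put
\[
F(w)=\min\{|w^{+}|,|w^{-}|\},\qquad N(w)=\max_{a\in\R}F(w-a\one).
\]
Both functions are $1$-Lipschitz and positively homogeneous, and $F(w)\leq N(w)=N(\Pi w)$. The function $a\mapsto|(w-a\one)^{+}|-|(w-a\one)^{-}|$ is strictly decreasing, and its unique zero $a(w)$ depends continuously on $w$. At $a=a(w)$ both norms equal $N(w)$. If $\Pi w\neq0$, then $N(w)>0$ and $a(w)$ is the only maximizer in the definition of $N(w)$.

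Call $w$ {\it balanced} if $w\perp\one$ and $|w^{+}|=|w^{-}|$. Since $2N(w)^{2}=|w-a(w)\one|^{2}$, we have
\begin{equation}\label{e1}
N(w)\geq|\Pi w|/\sqrt{2},\quad\mbox{with equality if and only if $\Pi w$ is balanced.}
\end{equation}

Let ${\cal H}$ be the Cameron--Martin (reproducing kernel) space of $S$. For $h=(h_{1},\ldots,h_{J})\in C([0,1];\R^{J})$, put $I(h)=\frac12\sum_{i}\|h_{i}\|_{\cal H}^{2}$ if $h\in{\cal H}^{J}$, and $I(h)=\infty$ otherwise. Define
\[
I_{0}=\inf\{I(h):F(h(t))\geq1\ \forall\,t\},\qquad
I_{*}=\inf\{I(h):N(h(t))\geq1\ \forall\,t\}.
\]
The sets $\{I\leq M\}$ are compact. So each infimum is attained when it is finite, and $0<I_{*}\leq I_{0}$.

We call the signal {\it admissible} if $I_{*}<\infty$. By considering the differences $h_{i}-h_{J}$, one sees that this holds exactly when ${\cal H}$ contains $J-1$ functions with no common zero. It is enough that $Cov(S_{t},S_{t_{0}})>0$ for some $t_{0}$ and all $t$. For $J\geq3$, every nonzero stationary signal is also admissible. Indeed, let $U$ be a small neighbourhood of a point $\omega_{0}$ in the support of its spectral measure $\nu$. The real and imaginary parts of $\nu(U)^{-1}\int_{U}e^{i\omega t}\nu(d\omega)$ belong to ${\cal H}$, and they are uniformly close to $\cos\omega_{0}t$ and $\sin\omega_{0}t$ on $[0,1]$.

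We say that curves $x^{(n)}\in C(T_{n})$ are {\it asymptotically deepest} if
\[
\log BD_{n}(x^{(n)})/\log BD_{n}^{*}\rightarrow1.
\]
The next theorem implies that $BD_{n}^{*}\rightarrow0$. So this notion covers the exact maximizers whenever they exist, and also all curves whose depth is at least $BD_{n}^{*}/2$.

\begin{theorem}\label{t1}
Assume (A1)--(A3), and let the signal be admissible. Then
\[
L_{n}^{-2}\log BD_{n}(0)\rightarrow-I_{0}\qquad\mbox{and}\qquad L_{n}^{-2}\log BD_{n}^{*}\rightarrow-I_{*}.
\]
If the curves $x^{(n)}$ are asymptotically deepest, then every subsequence has a further subsequence along which
\begin{equation}\label{e2}
\int\Big[1-F\big(h(t)-L_{n}^{-1}x^{(n)}_{t}\one\big)\Big]^{+}\Lambda_{n}(dt)\rightarrow0
\end{equation}
for some $h$ attaining the infimum $I_{*}$.
\end{theorem}

No regularity beyond continuity is required of the competing curves. We use two standard results in the proof. The first is Gaussian concentration (see, e.g., Section 7.1 in \cite{Ledo01}). If $Z$ is the supremum of a bounded separable Gaussian process with variances at most $v$, then
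\begin{equation}\label{e3}
P\big(\pm(Z-EZ)\geq u\big)\leq e^{-u^{2}/(2v)},\qquad u>0.
\end{equation}
The second is the large deviation principle for Gaussian measures (see Section 3.4 in \cite{DS89}). Let ${\bf S}$ be the vector of $J$ independent copies of $S$. As $L\rightarrow\infty$, the quantity $L^{-2}\log P({\bf S}/L\in D)$ has upper limit at most $-\inf_{D}I$ for closed $D\subseteq C([0,1];\R^{J})$, and lower limit at least $-\inf_{D}I$ for open $D$.

\begin{proof}[Proof of Theorem \ref{t1}]
We drop the index $n$ where convenient, and write ${\bf X}={\bf S}+{\bf Y}+{\bf R}$ for the vector of $J$ independent copies of the model. Call a sequence of events $G_{n}$ {\it negligible} if $L^{-2}\log P(G_{n})\rightarrow-\infty$. Note that the assumptions are inherited by subsequences.

{\it Step 1: the range of the noise.} Fix $\eta>0$. By (A3), the largest variance of $R$ tends to zero. So (\ref{e3}) shows that $\{\sup_{t}|{\bf R}_{t}|>\eta L\}$ is negligible. For every unit vector $e$, the process $\langle{\bf Y},e\rangle$ has the distribution of $Y$. Applying (A2) and (\ref{e3}) to a sufficiently fine finite net of unit vectors, we get $c=c(\eta,J,v)>0$ such that, for large $n$,
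\begin{equation}\label{e4}
P\Big(\sup_{t}|{\bf Y}_{t}|>(1+\eta)L\Big)\leq e^{-cL^{2}}.
\end{equation}
We next claim that if $e_{n}$ are unit vectors and $\Lambda_{n}(A_{n})\geq\beta>0$ for large $n$, then
\begin{equation}\label{e5}
\big\{|{\bf Y}_{t}/L-e_{n}|\geq\eta\ \ \forall\,t\in A_{n}\big\}\quad\mbox{is negligible.}
\end{equation}
Fix an integer $k$, and divide $(0,1]$ into $m\geq8k/\beta$ equal intervals. For large $n$, each has $\Lambda_{n}$-measure at most $2/m$. Hence at least $\beta m/4$ of them meet $A_{n}$ in a set of measure at least $\beta/(2m)$. Keeping intervals whose indices have the same parity, we obtain $k$ subsets of $A_{n}$ of measure at least $\beta/(2m)$, at mutual distances at least $1/m$. By (A1), the restrictions of ${\bf Y}$ to these subsets are independent for large $n$.

Choose $\gamma>0$ with $4\gamma+\gamma^{2}<\eta^{2}$. By (A2), (\ref{e3}) and (\ref{e4}), for large $n$ each subset contains, with probability at least $1-e^{-c'L^{2}}$, a point $t$ with $\langle{\bf Y}_{t},e_{n}\rangle>(1-\gamma)L$ and $|{\bf Y}_{t}|\leq(1+\gamma)L$. Here $c'>0$ does not depend on $k$. At such a point, $|{\bf Y}_{t}/L-e_{n}|^{2}\leq4\gamma+\gamma^{2}<\eta^{2}$. The event in (\ref{e5}) therefore has probability at most $e^{-kc'L^{2}}$ for large $n$. Since $k$ is arbitrary, the claim follows.

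{\it Step 2: lower bounds.} Let $I(h)<\infty$, and let $y\in C[0,1]$ satisfy $F(h(t)-y_{t}\one)\geq1$ for all $t$. Put $x=(1+4\eta)Ly$. Suppose that
\[
\|{\bf S}/L-(1+4\eta)h\|_{\infty}<\eta,\quad\sup_{t}|{\bf Y}_{t}|\leq(1+\eta)L,\quad\sup_{t}|{\bf R}_{t}|\leq\eta L.
\]
Then $F({\bf X}_{t}-x_{t}\one)\geq\eta L>0$ for all $t$, so $x$ lies in the band. The independence of ${\bf S}$ and ${\bf Y}$, Step 1 and the large deviation lower bound give
\[
\liminf L^{-2}\log B_{J}(x)\geq-(1+4\eta)^{2}I(h).
\]
Take $y=0$ for the problem defining $I_{0}$, and $y_{t}=a(h(t))$ for the problem defining $I_{*}$. Letting $\eta\downarrow0$ proves both lower bounds.

{\it Step 3: a local upper bound.} Let $x^{(n)}\in C(T_{n})$ be arbitrary, and let $G_{n}$ be the event that $x^{(n)}$ lies in the band of the $J$ curves. Denote the integral in (\ref{e2}) by $\psi_{n}(h)$. We claim that if $\liminf\psi_{n}(h)>0$, then $h$ has an open neighbourhood $U_{h}$ such that $G_{n}\cap\{{\bf S}/L\in U_{h}\}$ is negligible.

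Put $w_{t}=h(t)-L^{-1}x_{t}\one$. There is $\epsilon\in(0,1)$ such that $D_{n}=\{t\in T_{n}:F(w_{t})<1-\epsilon\}$ has measure at least $\epsilon$ for large $n$. Let $\eta=\epsilon/(5\sqrt{J})$. If $|w_{t}^{-}|<1-\epsilon$, choose $b\geq0$ so that $e=w_{t}^{-}+b\one$ is a unit vector. Then $b>5\eta$, and all coordinates of $w_{t}+e=w_{t}^{+}+b\one$ exceed $5\eta$. Symmetrically, if $|w_{t}^{+}|<1-\epsilon$, there is a unit vector $e$ such that all coordinates of $w_{t}+e$ are below $-5\eta$.

Now replace $e$ by a nearest point of a fixed finite $\eta$-net of the unit sphere. By the pigeonhole principle, there are unit vectors $e_{n}$ such that the sets
\[
A_{n}=\{t\in T_{n}:\ w_{t}+e_{n}\geq4\eta\one\ \mbox{ or }\ w_{t}+e_{n}\leq-4\eta\one\}
\]
satisfy $\liminf\Lambda_{n}(A_{n})>0$. By Step 1, outside a negligible event there is $t\in A_{n}$ with $|{\bf Y}_{t}/L-e_{n}|<\eta$ and $|{\bf R}_{t}|\leq\eta L$. If also $\|{\bf S}/L-h\|_{\infty}<\eta$, then $({\bf X}_{t}-x_{t}\one)/L$ is within $3\eta$ of $w_{t}+e_{n}$. All its coordinates then have the same strict sign, and $G_{n}$ fails. This proves the claim.

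{\it Step 4: conclusion.} Suppose that $L^{-2}\log P(G_{n})\rightarrow-M>-\infty$ along a subsequence. The functions $\psi_{n}$ take values in $[0,1]$ and are $1$-Lipschitz on the separable space $C([0,1];\R^{J})$. So they converge pointwise to a function $\psi$ along a further subsequence.

Suppose that $\psi>0$ throughout the compact set $K=\{I\leq M\}$. Then finitely many of the sets $U_{h}$ cover $K$. If $U$ is their union, $G_{n}\cap\{{\bf S}/L\in U\}$ is negligible. The complement of $U$ is closed and disjoint from $K$, and $I$ has compact level sets. Hence $\inf_{U^{c}}I>M$. The large deviation upper bound now gives $\limsup L^{-2}\log P(G_{n})<-M$, which is a contradiction.

Thus (\ref{e2}) holds for some $h$ with $I(h)\leq M$. Since $F(h(t)-a\one)\leq N(h(t))$ for all $a$, and $\Lambda_{n}$ converges weakly to the Lebesgue measure, we get $\int_{0}^{1}[1-N(h(t))]^{+}dt=0$. By continuity, $N(h(t))\geq1$ for all $t$, and so $M\geq I_{*}$. When $x^{(n)}=0$, the same argument gives $F(h(t))\geq1$ for all $t$, and so $M\geq I_{0}$. Applying this to curves with depth at least $BD_{n}^{*}/2$ and to the zero curve proves the two upper bounds. Finally, $M=I_{*}$ for asymptotically deepest curves, and then $h$ is a minimizer.
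\end{proof}

\section{Comparison of the depth of the mean with the maximal depth}
\label{s3}
By Theorem \ref{t1}, the mean fails to be a deepest point for all large $n$ as soon as $I_{*}<I_{0}$. We first show that, with the customary value of $J$, this inequality has no exceptions.

\begin{theorem}\label{t2}
Let $J=3$. Then $I_{*}<I_{0}$ for every admissible signal. Consequently, under (A1)--(A3), we have $BD_{n}(0)/BD_{n}^{*}\rightarrow0$.
\end{theorem}

For a signal recorded with independent $N(0,\sigma^{2})$ errors, the ratio is $n^{-2\sigma^{2}(I_{0}-I_{*})+o(1)}$. So measurement errors of any positive variance displace the deepest point once the grid is fine enough.

\begin{proof}[Proof of Theorem \ref{t2}]
Suppose that $I_{0}=I_{*}$, and let $h$ attain $I_{0}$. Since $N(\Pi h(t))\geq F(h(t))\geq1$, we have $I(\Pi h)\geq I_{*}=I(h)$. As $I(h)=I(\Pi h)+I(h-\Pi h)$, this forces $h=\Pi h$.

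Up to a sign and a permutation, a vector in $\one^{\perp}\subset\R^{3}$ has the form $(b+c,-b,-c)$ with $b,c\geq0$. It is balanced exactly when $bc=0$. So the nonzero balanced vectors form six rays in the plane $\one^{\perp}$, at successive angles $\pi/3$. Let $O$ be the rotation by $\pi/6$ about the axis $\one$. By (\ref{e1}),
\[
N(Oh(t))\geq|h(t)|/\sqrt{2}\geq F(h(t))\geq1.
\]
The first inequality is strict unless $Oh(t)$ is balanced, and the second is strict unless $h(t)$ is balanced. These two vectors cannot both be balanced. Hence $\rho=\min_{t}N(Oh(t))>1$, and $I_{*}\leq I(Oh/\rho)=I_{0}/\rho^{2}$. This is a contradiction.
\end{proof}

The value $J=3$ matters in this theorem, since for $J=4$ there is a signal with $I_{0}=I_{*}$. Let $S_{t}=\langle\xi,u_{t}\rangle$, where $\xi$ is standard Gaussian in $\R^{3}$ and $u$ is a continuous path whose range is the union of the three coordinate great circles. The elements of ${\cal H}^{4}$ are the maps $h(t)=Au_{t}$, and $I(h)=\|A\|^{2}/2$. Here and below, $\|A\|$ is the Frobenius norm of a matrix $A$, and the $e_{i}$ are the coordinate vectors. Consider the orthonormal basis
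\[
f_{1}=\tfrac12(1,1,-1,-1),\quad f_{2}=\tfrac12(1,-1,1,-1),\quad f_{3}=\tfrac12(1,-1,-1,1)
\]
of $\one^{\perp}$. Any vector in $\one^{\perp}$ that is orthogonal to some $f_{j}$ is balanced. So the matrix with columns $\sqrt{2}f_{j}$ shows that $I_{0}\leq3$. Conversely, let $A=\Pi A$ satisfy $N(Au_{t})\geq1$ for all $t$, and put $b_{j}=A^{\top}f_{j}$. The vector $u_{ij}=e_{i}\times b_{j}$ lies in a coordinate plane, and $Au_{ij}\perp f_{j}$. Hence $|Au_{ij}|^{2}\geq2|u_{ij}|^{2}$ by (\ref{e1}). Summing over $i$ and $j$ gives
\[
4\|A\|^{2}\leq\sum_{j,k}|b_{j}\times b_{k}|^{2}=\|A\|^{4}-\|A^{\top}A\|^{2}\leq\tfrac23\|A\|^{4}.
\]
Thus $\|A\|^{2}\geq6$, and $I_{*}=I_{0}=3$.

We now determine how shallow the mean can be. The answer is a single constant for each $J$, and for $J=2$ it agrees with Fact \ref{f1}.

\begin{theorem}\label{t3}
For every $J\geq2$ and every admissible signal, $I_{0}\leq(J/2)I_{*}$. Thus, under (A1)--(A3),
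\[
BD_{n}(0)\geq(BD_{n}^{*})^{J/2+o(1)}.
\]
For $J\geq3$, equality holds for $S_{t}=\langle\xi,u_{t}\rangle$, where $\xi$ is standard Gaussian in $\R^{J-1}$ and $u$ maps $[0,1]$ continuously onto the unit sphere of $\R^{J-1}$. For this signal, $I_{*}=J-1$ and $I_{0}=J(J-1)/2$.
\end{theorem}

For $J=3$, the random sinusoid $\xi_{1}\cos2\pi t+\xi_{2}\sin2\pi t$ is such an extremal signal. The proof uses a linear recombination of the $J$ curves that turns a wide band around an arbitrary curve into a wide band around zero.

\begin{proof}[Proof of Theorem \ref{t3}]
Index the coordinates modulo $J$, and let $(Dw)_{j}=w_{j}-w_{j-1}$. Let $G$ be the Moore--Penrose inverse of $(D^{\top}D)^{1/2}$, and put $Q=DG$. Then $Q$ is circulant, its range is $\one^{\perp}$, and $Q^{\top}Q=QQ^{\top}=\Pi$. Since $G$ is a symmetric circulant, its zeroth column satisfies $G_{-j,0}=G_{j,0}$. Hence $Q_{j,0}=G_{j,0}-G_{j-1,0}$ changes sign under $j\mapsto1-j$. Every row of $Q$ is a permutation of this column. So the $i$th row equals $\sqrt{(J-1)/J}\,g_{i}$ for a balanced unit vector $g_{i}$. We shall prove that
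\begin{equation}\label{e6}
F(Qw)\geq\sqrt{2/J}\,N(w)\qquad\mbox{for all }w\in\R^{J}.
\end{equation}
Given this, if $N(h(t))\geq1$ for all $t$, then $h'=\sqrt{J/2}\,Qh$ satisfies $F(h'(t))\geq1$ for all $t$, and $I(h')\leq(J/2)I(h)$. This gives $I_{0}\leq(J/2)I_{*}$.

To prove (\ref{e6}), we may assume that $N(w)=1$. Then $w-a(w)\one=\alpha-\beta$, where $\alpha$ and $\beta$ are nonnegative unit vectors with disjoint supports. Choose $p,q>0$ with $p+q=1$ so that $r=p\alpha-q\beta$ is orthogonal to $\one$. Then
\[
\langle r,w\rangle=1,\qquad|r|^{2}=\tfrac12\{1+(p-q)^{2}\}.
\]
We claim that every balanced unit vector $g$ satisfies
\begin{equation}\label{e7}
\frac{(p-q)^{2}}{J-1}+2\langle r,g\rangle^{2}\leq1.
\end{equation}
After changing the signs of $r$ and $g$ if necessary, we may assume that $p\geq q$ and $\langle r,g\rangle\geq0$. Write $\sqrt{2}\,g=\alpha'-\beta'$, where $\alpha'$ and $\beta'$ are nonnegative unit vectors with disjoint supports. They have a common coordinate sum $s\geq1$. Let $\theta_{1}$ be the angle between $\alpha$ and $\alpha'$, and let $\theta_{2}$ be the angle between $\beta$ and $\beta'$. Dropping two nonpositive terms, we get
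\begin{equation}\label{e8}
0\leq\sqrt{2}\langle r,g\rangle\leq p\cos\theta_{1}+q\cos\theta_{2}.
\end{equation}
Choose $k$ with $\alpha'_{k}=0$, and let $z=(\one-e_{k})/\sqrt{J-1}$. Since $z$ is a nonnegative unit vector,
\[
\langle z,\alpha'\rangle\leq\langle z,\alpha\rangle\cos\theta_{1}+\sin\theta_{1}\leq\langle z,\alpha\rangle+\sin\theta_{1}.
\]
It follows that $s-\langle\alpha,\one\rangle\leq\sqrt{J-1}\sin\theta_{1}$. The same argument with a zero coordinate of $\beta$ gives $\langle\beta,\one\rangle-s\leq\sqrt{J-1}\sin\theta_{2}$. Using $r\perp\one$, we obtain
\begin{align}
0\leq p-q\leq(p-q)s&=p\{s-\langle\alpha,\one\rangle\}+q\{\langle\beta,\one\rangle-s\}\nonumber\\
&\leq\sqrt{J-1}\,(p\sin\theta_{1}+q\sin\theta_{2}).\label{e9}
\end{align}
As $|pe^{i\theta_{1}}+qe^{i\theta_{2}}|\leq1$, the inequalities (\ref{e8}) and (\ref{e9}) imply (\ref{e7}).

Now put $y=Qr$ and $b=\max_{i}|y_{i}|$. By (\ref{e7}),
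\[
|y\pm b\one|^{2}=|r|^{2}+(J-1)\max_{i}\langle r,g_{i}\rangle^{2}\leq J/2.
\]
Also, $\langle y\pm b\one,Qw\rangle=\langle r,w\rangle=1$. Since $y+b\one\geq0$, the Cauchy--Schwarz inequality gives $|(Qw)^{+}|\geq\sqrt{2/J}$. Since $y-b\one\leq0$, it also gives $|(Qw)^{-}|\geq\sqrt{2/J}$. This proves (\ref{e6}).

It remains to treat the signal in the statement. The elements of ${\cal H}^{J}$ are the maps $h(t)=Au_{t}$, where $A$ is a $J\times(J-1)$ matrix, and $I(h)=\|A\|^{2}/2$. Taking $A/\sqrt{2}$ to be an isometry onto $\one^{\perp}$, we get $I_{*}\leq J-1$ from (\ref{e1}).

Suppose next that $F(Au)\geq|u|$ for all $u$. Then $A$ is injective, and its range is $z^{\perp}$ for some unit vector $z$. Let $A^{\dagger}$ be its Moore--Penrose inverse. The vector $AA^{\dagger}e_{i}=e_{i}-z_{i}z$ has a nonnegative $i$th coordinate, and so
\[
|A^{\dagger}e_{i}|^{2}\leq|(e_{i}-z_{i}z)^{-}|^{2}\leq z_{i}^{2}(1-z_{i}^{2}).
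\]
Hence $\|A^{\dagger}\|^{2}\leq1-\sum_{i}z_{i}^{4}\leq(J-1)/J$. The Cauchy--Schwarz inequality for the singular values gives $\|A\|\,\|A^{\dagger}\|\geq J-1$, and therefore $\|A\|^{2}\geq J(J-1)$. We conclude that
\[
J(J-1)/2\leq I_{0}\leq(J/2)I_{*}\leq J(J-1)/2,
\]
so equality holds throughout.
\end{proof}

\section{Location of the deepest point in some Gaussian models}
\label{s4}
We shall now use (\ref{e2}) to find the deepest curves. Let us first verify (A2) in continuous time. Suppose that $Y^{(n)}$ is a stationary Gaussian process on $\R$ with continuous paths, that it satisfies (A1), and that its variance has a positive limit. Put $L_{n}=E\sup_{[0,1]}Y^{(n)}$. Values of the process at distance at least $\delta_{n}$ are independent, and so $L_{n}\rightarrow\infty$.

Let $t^{*}$ be the first maximizer of $Y^{(n)}$ on $[0,1]$, and let $A\subseteq[0,1]$ be a Borel set of measure at least $\beta>0$. By Fubini's theorem, $\int_{-1}^{1}P(t^{*}+s\in A)\,ds\geq\beta$. Hence, for some $s$,
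\[
P\Big(\sup_{A-s}Y^{(n)}\geq\sup_{[0,1]}Y^{(n)}\Big)\geq\beta/2.
\]
Write $E\sup_{A}Y^{(n)}=L_{n}-2u$ with $u\geq0$. By stationarity and (\ref{e3}), the last probability is at most $2e^{-u^{2}/(2v)}$. So $u$ is bounded in terms of $\beta$ and $v$, and we have proved the following.
\begin{fact}\label{f2}
Continuous stationary Gaussian processes that satisfy (A1), and whose variances have a positive limit, satisfy (A2) on $T_{n}=[0,1]$ with $L_{n}=E\sup_{[0,1]}Y^{(n)}$.
\end{fact}

\subsection{Equicorrelated vectors and rough processes}
\label{s4.1}
Define
\[
\kappa_{J}=\frac12+\frac{\sqrt{J-1}}{J},\qquad c_{J}=\frac{\sqrt{J-1}-1}{J}.
\]
Thus $\kappa_{2}=1$ and $c_{2}=0$, whereas $\kappa_{J}<1$ and $c_{J}>0$ for every $J\geq3$.

\begin{theorem}\label{t4}
Let $X^{(n)}$ be one of the following.
\begin{itemize}
\item[(i)] The vector with the $n$ coordinates $\tau\xi+\sigma\varepsilon_{t}$, indexed by the grid. Here $\tau,\sigma>0$ are fixed, and $\xi$ and the $\varepsilon_{t}$ are independent standard Gaussian variables.
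\item[(ii)] The stationary Gaussian process on $[0,1]$ with covariance $\exp(-|s-t|^{\alpha_{n}})$, where $\alpha_{n}\downarrow0$. In this case put $\tau^{2}=1/e$.
\item[(iii)] The process $\{W_{1+t}\}_{t\in[0,1]}$, where $W$ is a standard fractional Brownian motion with Hurst index $H_{n}\downarrow0$. In this case put $\tau^{2}=1/2$.
\end{itemize}
Then $L_{n}=E\sup_{t}X^{(n)}_{t}\rightarrow\infty$, and
\[
\log BD_{n}(0)\sim-L_{n}^{2}/\tau^{2},\qquad\log BD_{n}^{*}\sim-\kappa_{J}L_{n}^{2}/\tau^{2}.
\]
For any asymptotically deepest curves $x^{(n)}$, there are signs $s_{n}=\pm1$ such that, for every $\epsilon>0$,
\begin{equation}\label{e10}
\Lambda_{n}\big\{t:|x^{(n)}_{t}-s_{n}c_{J}L_{n}|>\epsilon L_{n}\big\}\rightarrow0.
\end{equation}
In case (i), deepest points exist. Each of them has the form $(a_{n},\ldots,a_{n})$ with
\[
|a_{n}|=\{c_{J}+o(1)\}\,\sigma\sqrt{2\log n}.
\]
\end{theorem}

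The pointwise variances are bounded in all three cases. So, for $J\geq3$, the deepest curves are an unbounded number of standard deviations away from the mean on almost all of the domain. In contrast, the spatial median and the coordinatewise median, which are the two deepest points favoured in \cite{CC14b}, coincide with the mean in these models.

\begin{proof}[Proof of Theorem \ref{t4}]
We first show that each model satisfies (A1)--(A3) with the constant signal $S_{t}=\tau\xi$. This is clear in case (i). In case (ii), put $\alpha=\alpha_{n}$ and $C(t)=\exp(-|t|^{\alpha})$. In case (iii), put $\alpha=2H_{n}$ and $C(t)=(2^{\alpha}-|t|^{\alpha})^{+}/2$. We may assume that $\alpha<1$, so that $C$ is convex on $[0,\infty)$. Let $\delta=\sqrt{\alpha}$ and $m=-C'(\delta)$. Then $\delta^{\alpha}\rightarrow1$ and $0\leq m\leq\sqrt{\alpha}$. Define
\[
C_{1}(t)=C(\delta)+m(\delta-|t|)\ \mbox{ for }|t|\leq\delta,\qquad C_{1}(t)=C(t)\ \mbox{ for }|t|>\delta,
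\]
and $C_{2}=C-C_{1}$. Both $C_{1}$ and $C_{2}$ are even, continuous, convex on $[0,\infty)$, and tend to zero at infinity. By P\'olya's criterion (see Chapter XV in \cite{Fell71}), such functions are covariance functions.

Let $V$ and $Y$ be independent stationary Gaussian processes with covariances $C_{1}$ and $C_{2}$. These covariances are H\"older continuous, so we can take the paths to be continuous. The function $C_{2}$ vanishes outside $(-\delta,\delta)$. Its value $C_{2}(0)=C(0)-C(\delta)-m\delta$ tends to $1-1/e$ in case (ii) and to $1/2$ in case (iii). So Fact \ref{f2} applies to $Y$.

Further, $E(V_{t}-V_{s})^{2}\leq2m|t-s|$. By the Sudakov--Fernique inequality (Theorem 2.2.3 in \cite{AT07}), the expected supremum of $V$ on $[0,2]$ is at most $\sqrt{2m}$ times that of a standard Brownian motion. By symmetry, $E\sup_{[0,2]}|V_{t}-V_{0}|\rightarrow0$.

In case (ii), the process has the distribution of $V_{0}+Y_{t}+(V_{t}-V_{0})$, and the variance of $V_{0}$ tends to $1/e$. In case (iii), we have $2\{C(0)-C(t)\}=|t|^{2H_{n}}$ for $|t|\leq2$. So the process has the distribution of
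\[
-Y_{0}+Y_{1+t}+(V_{1+t}-V_{0}).
\]
Here $Y_{0}$ is independent of $\{Y_{1+t}\}_{t\in[0,1]}$ because $\delta<1$, and its variance tends to $1/2$. In both cases, write the first term as $\tau_{n}\xi$ with $\tau_{n}\rightarrow\tau$, and take $R^{(n)}$ to be $(\tau_{n}-\tau)\xi$ plus the last term. Then (A1)--(A3) hold. Since the signal is constant, the expected suprema of the process and of the noise differ by $o(1)$. So $L_{n}$ may be taken as in the statement.

We next solve the variational problems. The elements of ${\cal H}^{J}$ are the constants $z\in\R^{J}$, and $I(z)=|z|^{2}/(2\tau^{2})$. Since $|z|^{2}=|z^{+}|^{2}+|z^{-}|^{2}$, we have $I_{0}=1/\tau^{2}$. A minimizer for $I_{*}$ must satisfy $z=\Pi z$ and $N(z)=1$. The vectors with these two properties are those of the form $z=\Pi w$ with $|w^{+}|=|w^{-}|=1$, and for them
\[
|z|^{2}=2-\langle w,\one\rangle^{2}/J,\qquad a(z)=-\langle w,\one\rangle/J.
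\]
The coordinate sums of $w^{+}$ and $w^{-}$ lie in $[1,\sqrt{J-1}]$. Hence $|\langle w,\one\rangle|\leq\sqrt{J-1}-1$. Equality is attained when one coordinate of $w$ equals $1$ and the others equal $-1/\sqrt{J-1}$. It follows that $I_{*}=\kappa_{J}/\tau^{2}$, and that every minimizer has $a(z)=\pm c_{J}$.

For a minimizer $z$, the continuous function $a\mapsto F(z-a\one)$ has compact support and reaches its maximum $1$ only at $a(z)$. So, by (\ref{e2}), every subsequence has a further subsequence along which
\[
\min_{s=\pm1}\int\min\{1,|L_{n}^{-1}x^{(n)}_{t}-sc_{J}|\}\,\Lambda_{n}(dt)\rightarrow0.
\]
The whole sequence therefore converges, and (\ref{e10}) follows.

Finally, consider case (i). Let $Z=\tau(\xi_{1},\ldots,\xi_{J})$, let $\Phi$ be the standard normal distribution function, and put
\[
q_{j}(z)=1-\prod_{i\leq j}\Phi(z_{i}/\sigma)-\prod_{i\leq j}\Phi(-z_{i}/\sigma).
\]
Conditioning on $Z$ and comparing geometric and arithmetic means, we get
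\[
B_{j}(x)=E\prod_{t\in T_{n}}q_{j}(Z-x_{t}\one)\leq\frac1n\sum_{t\in T_{n}}E\,q_{j}(Z-x_{t}\one)^{n}.
\]
So $BD_{n}(x)$ is at most the average of the depths of the constant vectors $(x_{t},\ldots,x_{t})$. The depth of $(a,\ldots,a)$ is positive and continuous in $a$, and it vanishes at infinity. Hence some constant vector is a deepest point.

At any deepest point $x$, equality holds in the last display for $j=2$. By continuity, $q_{2}(z-x_{s}\one)=q_{2}(z-x_{t}\one)$ for all $z$, $s$ and $t$. Take $z=x_{s}\one$. Since $q_{2}(a\one)=2\Phi(a/\sigma)\Phi(-a/\sigma)$ equals $1/2$ only at $a=0$, we get $x_{s}=x_{t}$. The formula for $|a_{n}|$ now follows from (\ref{e10}).
\end{proof}

The displacement also affects estimation. In case (i) with $n$ fixed, the empirical band depth converges to $BD_{n}$ uniformly and almost surely as the sample size grows (see Theorem 2 in \cite{CM17}). Its maximizers therefore have population depth tending to $BD_{n}^{*}$. Since $BD_{n}$ is continuous, they are inconsistent estimators of the mean when $J\geq3$ and $n$ is large.

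Although Theorem \ref{t4} contradicts a result used in the proof of Theorem 2.1 in \cite{CC14b}, the conclusion of that theorem is unaffected. When the marginals are continuous, any fixed curve lies outside the band of $j$ sample paths at a given positive time with probability at least $2^{1-j}$. So the zero-one law used there can be applied to every curve directly, as in Proposition 3 of \cite{KZ15}.

\subsection{A signal with a single frequency}
\label{s4.2}
In the preceding models, the deepest curves are nearly constant. For the extremal signal of Theorem \ref{t3}, they have a shape that is absent from the signal.

\begin{theorem}\label{t5}
Let $J=3$ and $S_{t}=\xi_{1}\cos2\pi t+\xi_{2}\sin2\pi t$, and assume (A1)--(A3). Let $K_{\phi}(t)$ be the closed interval with endpoints $\frac18\cos(6\pi t+\phi)$ and $\frac15\cos(6\pi t+\phi)$. For any asymptotically deepest curves $x^{(n)}$, there are phases $\phi_{n}$ such that, for every $\epsilon>0$,
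\[
\Lambda_{n}\big\{t:{\rm dist}\big(L_{n}^{-1}x^{(n)}_{t},K_{\phi_{n}}(t)\big)>\epsilon\big\}\rightarrow0.
\]
\end{theorem}

With independent $N(0,\sigma^{2})$ errors on the grid, the mean has depth $n^{-6\sigma^{2}+o(1)}$, while a curve of triple frequency has depth $n^{-4\sigma^{2}+o(1)}$. By Fact \ref{f2}, we may instead take $Y^{(n)}_{t}=Y_{nt}$ and $R^{(n)}=0$, where $Y$ is a nonzero stationary Gaussian process with a smooth and compactly supported covariance. Then $X^{(n)}$ is stationary and has infinitely differentiable paths. So neither discretization nor nondifferentiable paths are needed for the failure of P-2G.

\begin{proof}[Proof of Theorem \ref{t5}]
Put $u_{t}=(\cos2\pi t,\sin2\pi t)$, and let $h(t)=Au_{t}$ attain $I_{*}$. Then $A=\Pi A$, and $\|A\|^{2}=4$ by Theorem \ref{t3}. Since $N(Au)\geq|u|$ for all $u$, the matrix $A$ maps $\R^{2}$ bijectively onto $\one^{\perp}$, and $|A^{\dagger}(e_{i}-e_{j})|\leq N(e_{i}-e_{j})=1$ for $i\neq j$. The identity $\sum_{i<j}(e_{i}-e_{j})(e_{i}-e_{j})^{\top}=3\Pi$ now gives $\|A^{\dagger}\|\leq1$. So equality holds in $\|A\|\,\|A^{\dagger}\|\geq2$, and both singular values of $A$ equal $\sqrt{2}$. It follows that the coordinates of $h(t)$ are, in some order,
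\[
\frac{2}{\sqrt{3}}\cos\Big(\theta+\frac{2\pi k}{3}\Big),\quad k=0,1,2,\qquad\mbox{where }\theta=2\pi t+\frac{\phi}{3}
\]
for some constant $\phi$.

We claim that $F(h(t)-a\one)\geq1$ implies $a\in K_{\phi}(t)$. Increasing $\theta$ by $\pi/3$ permutes the three coordinates and changes their signs, and it also changes the sign of $\cos3\theta$. So we may assume that $|\theta|\leq\pi/6$. The largest coordinate is then $b=(2/\sqrt{3})\cos\theta\in[1,2/\sqrt{3}]$. The other two are nonpositive, with sum $-b$ and sum of squares $2-b^{2}$. For $0\leq a\leq b$, we therefore have
\[
|(h(t)-a\one)^{+}|=b-a,\qquad|(h(t)-a\one)^{-}|^{2}=2a^{2}+2ab+2-b^{2}.
\]
Both norms are strictly monotone in $a\in\R$ wherever they are positive. Hence $F(h(t)-a\one)\geq1$ is equivalent to
\[
\frac{b^{2}-1}{b+\sqrt{3b^{2}-2}}\leq a\leq\frac{b^{2}-1}{b+1}.
\]
The triple angle formula gives $b^{2}-1=2\cos(3\theta)/(3\sqrt{3}\,b)$. So the left endpoint is at least $\cos(3\theta)/(2\sqrt{3}+3\sqrt{2})\geq\frac18\cos3\theta$, and the right endpoint is at most $\cos(3\theta)/(3\sqrt{3})\leq\frac15\cos3\theta$. This proves the claim.

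The function $F(h(t)-a\one)$ is continuous in $(t,a)$ and vanishes for $|a|\geq2$. By compactness, its supremum over the set where ${\rm dist}(a,K_{\phi}(t))\geq\epsilon$ is less than $1$. So (\ref{e2}) shows that every subsequence has a further subsequence along which
\[
\min_{\phi}\int\min\big\{1,{\rm dist}\big(L_{n}^{-1}x^{(n)}_{t},K_{\phi}(t)\big)\big\}\,\Lambda_{n}(dt)\rightarrow0.
\]
Hence the whole sequence converges, and we can take $\phi_{n}$ to be a minimizing phase.
\end{proof}

Our results for $J\geq3$ are asymptotic. They do not identify the smallest dimension, or the largest Hurst index, at which the mean ceases to be deepest. Also, the lower bound in Theorem \ref{t3} is proved only for models satisfying (A1)--(A3). Together with Fact \ref{f1}, it raises the question of whether $B_{J}(0)\geq B_{J}(x)^{J/2}$ for every centered Gaussian process and every curve $x$. We do not know the answer for $J\geq3$, but Theorem \ref{t3} shows that no smaller exponent is possible.

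\end{document}
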